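# A One-Identity Proof of the Convergence Rate of the Distributed Truncated Newton's Method for Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li and Egerstedt studied a truncated Newton's method in which agents communicate $K$ times, at cost $c_c$ each, before every motion, which costs $c_e$. Their main theorem concerns consensus on a fixed, connected, undirected graph with Laplacian $L$ and step size $0<\eta<1/\lambda_{\max}(L)$. It gives the convergence rate per unit cost as $\lambda^{K/(2Kc_c+2c_e)}$, where $\lambda$ is the second largest eigenvalue of $I-\eta L$. We prove this theorem by diagonalizing $L$ and expanding two squares. The proof is self-contained and needs no complex numbers, characteristic roots or generalized eigenvectors. It covers every initial condition, gives an explicit constant, and shows that the worst-case rate is exact. It also avoids a one-step contraction inequality in the original proof, which is false in general.**

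## I. Introduction

A team of agents can make progress on a shared objective by moving, or by exchanging messages in order to plan a better move. Which is cheaper depends on the application. Li and Egerstedt [1] model this choice with a distributed truncated Newton's method that performs $K$ communication updates per execution update. Their comparison of strategies rests on [1, Theorem IV.1], which gives the convergence rate per unit cost for the consensus problem.

The proof in [1] studies a nonsymmetric $2N\times 2N$ matrix, where $N$ is the number of agents. It lists the complex eigenvalues of this matrix, sets aside a Jordan block, and passes from eigenvalues to a norm bound. The last step treats the modulus of an eigenvalue as a singular value, and the resulting inequality can fail, as Section V shows. The rate itself is correct, and the argument can be repaired by a complex change of basis.

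We know of no later proof devoted to this theorem, but the literature on momentum methods supplies alternatives. Along each eigenvector of the Laplacian, the algorithm follows Nesterov's recurrence with momentum parameter one. O'Donoghue and Candès [2, Section 4] solve such recurrences through their characteristic roots, which gives the shortest earlier route known to us. Paquette et al. [3, Appendix A.1] solve them with Chebyshev polynomials.

The work closest to ours is that of Merkulov and Oseledets [4, Theorem 3.1], who derive a Lyapunov function for two-step methods from a complex Schur decomposition. The quadratic quantity used below is theirs in different coordinates, and it is also the classical Cassini-type invariant of a second-order recurrence. Our observation is that, in the variables the agents actually store, this quantity is a weighted average of two squares. Its positivity and its comparison with the Euclidean norm are then immediate. Its decay is the formula for the variance of a two-point distribution, an identity that is standard in optimization (see, e.g., [5, Fact 2.4]).

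This note makes three contributions. First, it proves the full theorem of [1] from that identity, with the spectral theorem for real symmetric matrices as the only outside result. Second, it obtains explicit constants and a matching lower bound from the same identity. Third, it shows that a constant factor in the bound on the full state cannot be avoided.

## II. Background and Problem Statement

Let $\mathcal G$ be a fixed, connected, undirected graph with vertices $1,\dots,N$, where $N\ge2$, and edge set $E$. Its Laplacian is the symmetric matrix $L$ satisfying

$$z^\top Lz=\sum_{\{i,j\}\in E}(z_i-z_j)^2,\qquad z\in\mathbb R^N .$$

Thus $L$ is positive semidefinite, and by connectivity its kernel is spanned by the all-ones vector $\mathbb 1$. The consensus problem is to minimize

$$J(x)=\tfrac12x^\top Lx \tag{1}$$

over the vector $x\in\mathbb R^N$ of agent states.

A communication update costs $c_c\ge0$ and an execution update costs $c_e\ge0$, not both zero. For a fixed integer $K\ge1$, a *round* consists of $K$ communication updates followed by one execution update. The total cost of $n$ rounds is therefore

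$$c(n)=n(Kc_c+c_e). \tag{2}$$

As usual, convergence at rate $\gamma\in(0,1)$ with respect to cost means that the error after spending $c$ is at most a constant times $\gamma^c$.

## III. Distributed Truncated Newton's Method

Besides $x$, the agents store an estimate $y\in\mathbb R^N$ of the Newton step. For problem (1), the updates of [1] are

$$\text{communication: } y\leftarrow y+\eta L(x-y),\qquad \text{execution: } x\leftarrow x-y, \tag{3}$$

where $\eta>0$ is the step size. The estimate $y$ is carried over between rounds. From here on, $(x_n,y_n)$ denotes the pair of vectors after $n$ rounds. Algorithm 1 of [1] starts from $y_0=0$, but we allow any $y_0$.

Each communication update multiplies $x-y$ by $I-\eta L$, and the execution update takes $x-y$ as the new state. With $M=(I-\eta L)^K$, one round is therefore

$$x_{n+1}=M(x_n-y_n),\qquad y_{n+1}=x_n-x_{n+1}. \tag{4}$$

The consensus subspace is $\mathscr C=\operatorname{span}\{\mathbb 1\}\times\operatorname{span}\{\mathbb 1\}$. We write $\delta_n$ for the orthogonal projection of $(x_n,y_n)$ onto $\mathscr C^\perp$, so that $\|\delta_n\|$ is the Euclidean distance to $\mathscr C$.

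## IV. Convergence Rate of the Truncated Newton's Method

The following is [1, Theorem IV.1], with an explicit constant and a lower bound added.

**Theorem IV.1.** *Let $\mathcal G$ be fixed, connected and undirected, let $0<\eta<1/\lambda_{\max}(L)$, and let $\lambda$ be the second largest eigenvalue of $I-\eta L$. Then $0<\lambda<1$, and for every $(x_0,y_0)$ and every $n\ge0$,*

$$\|\delta_n\|\le\frac{\|\delta_0\|}{\sqrt{\lambda^K(1-\lambda^K)}}\;\gamma_{TN}^{\,c(n)},\qquad \gamma_{TN}=\lambda^{\frac{K}{2Kc_c+2c_e}}. \tag{5}$$

*If $x_0$ or $y_0$ has a nonzero component in the $\lambda$-eigenspace of $I-\eta L$, then also $\|\delta_n\|\ge\kappa\,\gamma_{TN}^{\,c(n)}$ for some $\kappa>0$ and all $n$.*

*Proof.* The matrix $I-\eta L$ fixes $\mathbb 1$. Its eigenvalues on $\mathbb 1^\perp$ lie in $(0,1)$, because those of $L$ lie in $(0,1/\eta)$. The largest of them is $\lambda$, so $0<\lambda<1$. Put $\rho=\lambda^K$, and note that $\gamma_{TN}^{\,2c(n)}=\rho^n$ by (2).

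Let $v\perp\mathbb 1$ be a unit eigenvector of $L$. Then $Mv=\mu v$ with $0<\mu\le\rho$. By (4), the coordinates $a_n=v^\top x_n$ and $b_n=v^\top y_n$ satisfy

$$a_{n+1}=\mu(a_n-b_n),\qquad b_{n+1}=(1-\mu)a_n+\mu b_n. \tag{6}$$

Set $V_n=(1-\mu)a_n^2+\mu b_n^2$. Then

$$V_{n+1}=\mu\Big[\mu(1-\mu)(a_n-b_n)^2+\big((1-\mu)a_n+\mu b_n\big)^2\Big]=\mu V_n, \tag{7}$$

since the cross terms in the bracket cancel and the remaining terms add up to $(1-\mu)a_n^2+\mu b_n^2$.

Both weights in $V_n$ lie between $\mu(1-\mu)$ and $1$. Hence, for $n\ge1$,

$$a_n^2+b_n^2\le\frac{V_n}{\mu(1-\mu)}=\frac{\mu^{n-1}}{1-\mu}\,V_0\le\frac{\rho^{n-1}}{1-\rho}\,(a_0^2+b_0^2).$$

Summing over an orthonormal eigenbasis of $\mathbb 1^\perp$ gives the square of (5). The case $n=0$ is trivial.

For the lower bound, the hypothesis lets us choose $v$ with $\mu=\rho$ and $V_0>0$. Then $\|\delta_n\|^2\ge a_n^2+b_n^2\ge V_n=\rho^nV_0$. $\square$

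Identity (7) has a simple meaning. Consider a random variable equal to $a_n$ with probability $1-\mu$ and to $b_n$ with probability $\mu$. The bracket in (7) is its variance plus its squared mean. This sum is its second moment, which is $V_n$.

To compare with the earlier routes, eliminate $b_n$ from (6) to get $a_{n+1}=2\mu a_n-\mu a_{n-1}$ for $n\ge1$. The method of [2] then finds the characteristic roots, checks that they are nonreal, and writes $a_n$ as a damped cosine. One must still recover $b_n$ and, for an explicit constant, estimate the amplitude from the initial data. The method of [4] triangularizes the companion matrix and arrives at $a_n^2-a_{n+1}a_{n-1}$, which equals $V_n$ because $a_{n-1}=a_n+b_n$. Our proof shares with both the reduction to eigenvectors of $L$. After that reduction, the single line (7) replaces the second spectral analysis and controls both variables at once.

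Measuring the error only at the ends of rounds loses nothing. After $n$ rounds and $k\le K$ further communication updates, the coordinates along $v$ are $a_n$ and $(1-s)a_n+sb_n$, where $s=\mu^{k/K}\in(0,1]$. The distance to $\mathscr C$ is therefore at most $\sqrt2\,\|\delta_n\|$. The cost $c$ spent so far is at most $c(n+1)$, so $\gamma_{TN}^{\,c(n)}\le\rho^{-1/2}\gamma_{TN}^{\,c}$. Thus the upper bound (5) holds after every individual update, with $c$ in place of $c(n)$ and an extra factor $\sqrt{2/\rho}$.

For the initialization used in [1], the physical states obey the bound with constant one.

**Corollary IV.2.** *Under the assumptions of Theorem IV.1, let $y_0=0$, and let $\bar x$ be the average of the entries of $x_0$. Then for every $n\ge0$,*

$$\|x_n-\bar x\mathbb 1\|\le\gamma_{TN}^{\,c(n)}\,\|x_0-\bar x\mathbb 1\|,\qquad J(x_n)\le\gamma_{TN}^{\,2c(n)}J(x_0). \tag{8}$$

*Proof.* Since $\mathbb 1^\top L=0$, the updates (3) keep $\mathbb 1^\top y=0$ and hence preserve the average of $x$. Since $b_0=0$, identity (7) gives

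$$(1-\mu)a_n^2\le V_n=\mu^n(1-\mu)a_0^2,$$

so $a_n^2\le\rho^na_0^2$. Summing over the eigenbasis gives the first bound. Weighting each term by the corresponding eigenvalue of $L$ gives the second. $\square$

## V. Examples

### A. Failure of One-Step Contraction

Inequality (21) of [1] asserts that $\|\delta_{n+1}\|^2\le\rho\|\delta_n\|^2$, where $\rho=\lambda^K$. Let $v$ be a unit eigenvector of $I-\eta L$ with eigenvalue $\lambda$. Both of the following initial conditions have $\|\delta_0\|=1$.

- If $(x_0,y_0)=(v,0)$, then (6) gives $\|\delta_1\|^2=\rho^2+(1-\rho)^2=\rho+(1-\rho)(1-2\rho)$. This exceeds $\rho$ when $\rho<1/2$.
- If $(x_0,y_0)=(0,v)$, then (6) gives $\|\delta_1\|^2=2\rho^2$. This exceeds $\rho$ when $\rho>1/2$.

Whenever $\lambda^K\ne1/2$, the one-step inequality therefore fails for some state, and the factor $1/\sqrt{\lambda^K(1-\lambda^K)}$ in (5) cannot be replaced by one. The comparisons of asymptotic rates in [1] depend only on $\gamma_{TN}$ and are unaffected.

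### B. Two Agents

Take two agents joined by an edge, with $\eta=3/8$ and $K=1$, so that $\rho=1/4$. Starting from $x_0=v=(1,-1)^\top/\sqrt2$ and $y_0=0$, recurrence (6) gives the following values.

| $n$ | $a_n$ | $b_n$ | $\lVert\delta_n\rVert^2$ | $V_n$ |
|---|---|---|---|---|
| 0 | $1$ | $0$ | $1$ | $3/4$ |
| 1 | $1/4$ | $3/4$ | $5/8$ | $3/16$ |
| 2 | $-1/8$ | $3/8$ | $5/32$ | $3/64$ |
| 3 | $-1/8$ | $0$ | $1/64$ | $3/256$ |

The squared distance shrinks by the uneven factors $5/8$, $1/4$ and $1/10$, while $V_n$ shrinks by exactly $1/4$ in each round. Both bounds in (8) are equalities at $n=3$.

## VI. Conclusion

For consensus on a fixed, connected, undirected graph with $0<\eta<1/\lambda_{\max}(L)$, the rate found by Li and Egerstedt follows from one fact. Along each Laplacian eigenvector orthogonal to $\mathbb 1$, a round multiplies $(1-\mu)a^2+\mu b^2$ by exactly $\mu$. This gives convergence from every initial condition, an explicit constant, and exactness of the worst-case rate.
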